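# A short proof of the SNR theorem for minimal excitation and measurement patterns in tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tree networks whose modules are scalar gains with a unit delay, identified from independent white inputs and measurements with independent white Gaussian noise. For minimal excitation and measurement patterns, Mapurunga and Bazanella gave a topological condition under which the asymptotic variance of a module is determined by a single signal-to-noise ratio (SNR). We prove this theorem by one substitution in the network equations. The proof covers every minimal pattern and needs no formulas for the paths of the tree. It also applies to any stable network of such modules whose information matrix is nonsingular. The same substitution reduces their two theorems on the best pattern for fully symmetric crosses to a counting argument.

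## 1. Introduction

To identify a dynamic network, one must decide which nodes to excite and which to measure. This choice is called an Excitation and Measurement Pattern (EMP). Bazanella et al. (2019) determined the choices that make a tree identifiable. These can differ widely in accuracy, so it is useful to know which parts of an experiment affect the estimate of a given module.

Questions of this kind were studied for cascades by Wahlberg et al. (2009), and through orthogonal projections by Hjalmarsson and Mårtensson (2011). Mapurunga and Bazanella (2021) compared the EMPs of branches and cycles. They later showed that measuring the second node of a branch makes the accuracy of the first module independent of the other modules (Mapurunga and Bazanella, 2023).

The closest work to ours is Mapurunga and Bazanella (2026), hereafter MB. Its general result, Theorem 7.1, extends this property to trees whose modules are gains with a unit delay. We call it the *SNR theorem*. Under a minimal EMP and independent white signals, it concerns an edge $(i,j)$ that is the only edge out of $i$ and the only edge into $j$. If $i$ is a source and $j$ is measured, or if $j$ is a sink and $i$ is excited, then only the SNR between $i$ and $j$ affects the accuracy of that module. The proof in MB builds the information matrix from the contributions of individual paths and then reduces it by a congruence. It is written for the EMP in which only the sources are excited, and the second case is left to duality.

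In this work we prove the SNR theorem directly from the network equations. We take the products of the module with its adjacent modules as new parameters. The module then appears in a single term of a single output, and its variance can be read off. The same products give a short proof of Theorems 6.1 and 6.2 of MB, which identify the best minimal EMP of a fully symmetric cross and of its inverse.

The tools are classical. Changing parameters to make the information matrix block diagonal is known as parameter orthogonalization (Cox and Reid, 1987), and removing a node from the network equations is known as immersion (Dankers et al., 2016). The congruence in MB is a linearized form of our substitution, as we explain after the proof.

Sections 2 and 3 fix the setting. Section 4 gives two facts about trees, which Section 5 applies to the crosses. The SNR theorem is proved in Section 6, which can be read directly after Section 3. Conclusions are in Section 7.

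## 2. Dynamic Network Setting

Let $\mathcal V$ be a set of $n\ge2$ nodes, of which those in $\mathcal B$ are excited and those in $\mathcal C$ are measured. The network is described by

$$
w_l(t)=\sum_k a_{lk}\,w_k(t-1)+r_l(t)\quad(l\in\mathcal V),\qquad
y_l(t)=w_l(t)+e_l(t)\quad(l\in\mathcal C). \tag{1}
$$

The inputs $r_l$ are known, with $r_l=0$ for $l\notin\mathcal B$, and $e_l$ is measurement noise. There is an edge $(k,l)$ exactly when $a_{lk}\ne0$. In that case $k$ is an in-neighbor of $l$, $l$ is an out-neighbor of $k$, and we call $a_{lk}$ a module. The graph is known, and the modules form the unknown vector $\theta$.

Nodes without in-neighbors are *sources*, and nodes without out-neighbors are *sinks*. A *tree* is a digraph that is connected and has no cycle when directions are ignored.

**Definition 2.1.** The pair $(\mathcal B,\mathcal C)$ is an *EMP*. It is *valid* if it makes the network generically identifiable, and *minimal* if it has the least value of $|\mathcal B|+|\mathcal C|$ among valid EMPs.

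**Proposition 2.1** (Bazanella et al., 2019). *An EMP of a tree is valid if and only if all sources are excited, all sinks are measured and $\mathcal B\cup\mathcal C=\mathcal V$.*

The minimal EMPs of a tree are therefore the valid ones in which no node is both excited and measured. We use this result only to say which EMPs are under discussion.

## 3. Network Identification

We work throughout under the assumptions of MB:

- **(a)** the network is stable;
- **(b)** the inputs $r_k$, $k\in\mathcal B$, are mutually independent, stationary, zero-mean and white, with variances $\sigma_k>0$, and are uncorrelated with the noise;
- **(c)** the noises $e_l$ are mutually independent, stationary, zero-mean, white and Gaussian, with variances $\lambda_l>0$.

The optimal predictor of $y_l(t)$ is the noise-free signal $w_l(t)$, viewed as a function of $\theta$ and the inputs. For $N$ samples, the information matrix and the asymptotic covariance of the prediction error estimate are (Ljung, 1999)

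$$
M=\sum_{l\in\mathcal C}\frac{N}{\lambda_l}\,\mathbb E\big[\nabla w_l(t)\,\nabla w_l(t)^T\big],\qquad P=M^{-1}, \tag{2}
$$

where $\nabla$ is the gradient with respect to the parameters. We write $\operatorname{cov}(\hat a)$ for the diagonal entry of $P$ that belongs to a module $a$. Overall accuracy is measured by $\operatorname{tr}P$.

If new parameters $\eta=\eta(\theta)$ have a nonsingular Jacobian $J$, the chain rule in (2) gives

$$
P_\eta=JP_\theta J^T. \tag{3}
$$

In particular, a module that is kept as one of the new parameters keeps its variance.

**Definition 3.1.** A network is *uniformly excited* if all $\sigma_k$ equal $\sigma$ and all $\lambda_l$ equal $\lambda$. We then put $\kappa=\lambda/(N\sigma)$. It is *fully symmetric* if, in addition, all modules have the same absolute value $\alpha$.

## 4. The Information Matrix of a Tree

In a tree there is at most one directed path from $k$ to $l$. When it exists, let $g_{lk}$ be the product of its modules, with $g_{kk}=1$. We call the gain $g_{lk}$ *observed* if $k\in\mathcal B$, $l\in\mathcal C$ and $k\neq l$.

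An input $r_k$ that reaches $w_l$ does so with a pure delay and the factor $g_{lk}$. Distinct inputs are uncorrelated, so (2) becomes

$$
M=\sum_{g_{lk}\text{ observed}}\frac{N\sigma_k}{\lambda_l}\,\nabla g_{lk}\,\nabla g_{lk}^T \tag{4}
$$

in any parametrization. The summands are the partial information matrices of MB. Statements about $P$ presuppose that it exists, and we confirm this for completeness.

**Lemma 4.1.** *For a tree with a valid EMP, $M$ is nonsingular.*

*Proof.* Extend an edge $(i,j)$ to a path from a source $s$ to a sink $f$, and let $h$ be a node on this path. If $h$ is measured, $g_{hs}$ is observed or equals $1$. Otherwise $h$ is excited, and $g_{hs}=g_{fs}/g_{fh}$ is a quotient of observed gains. Thus every module $a_{ji}=g_{js}/g_{is}$ is a smooth function of the observed gains. Their gradients therefore span the parameter space, and (4) is positive definite. ∎

The next lemma bounds the variances by keeping only some of the observed gains.

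**Lemma 4.2.** *In a uniformly excited tree, let $g$ be a vector of $n-1$ observed gains such that $\theta$ is a smooth function of $g$. Then every module $a$ satisfies*

$$
\operatorname{cov}(\hat a)\le\kappa\,\|\partial a/\partial g\|^2,
$$

*with equality if there are no other observed gains.*

*Proof.* A tree has $n-1$ modules, so $\partial g/\partial\theta$ is square, with inverse $\partial\theta/\partial g$. Take $g$ as the parameter vector. Its entries contribute $I/\kappa$ to (4), and any other terms are positive semidefinite. Hence $P_g\preceq\kappa I$, with equality if there are no other terms. Now apply (3). ∎

## 5. Should the Center of a Cross Be Excited or Measured?

A *cross* has one edge from a source to a central node, and $m$ edges from the center to $m$ sinks. Reversing all edges gives an *inverted cross*. Each has two minimal EMPs, according to whether the center is excited or measured. Theorems 6.1 and 6.2 of MB are the case $m=3$ of the following result.

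**Theorem 5.1.** *Let $m\ge2$. Of the two minimal EMPs of a fully symmetric cross, the one that excites the center has strictly smaller $\operatorname{tr}P$. For a fully symmetric inverted cross, the one that measures the center does.*

*Proof.* Let $a$ be the single module on one side of the center and $c_1,\dots,c_m$ the modules on the other side. The products $b_k=ac_k$ are observed under both EMPs. The remaining observed gains are $c_1,\dots,c_m$ under the EMP claimed to be better, and $a$ alone under the other.

In Lemma 4.2, a module that is an entry of $g$ gets the bound $\kappa$. A module recovered as a quotient $b_k/a$ or $b_k/c_k$ gets $\kappa(1+\alpha^{-2})$, because its two partial derivatives have absolute values $1/\alpha$ and $1$.

When $a$ is observed, take $g=(a,b_1,\dots,b_m)$. This uses all observed gains and needs $m$ quotients, so

$$
\operatorname{tr}P=\kappa\,(m+1+m\alpha^{-2}).
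$$

When the $c_k$ are observed, take $g=(c_1,\dots,c_m,b_1)$. This needs one quotient, so

$$
\operatorname{tr}P\le\kappa\,(m+1+\alpha^{-2}).
$$

The second value is smaller because $m\ge2$. ∎

The comparison thus comes down to one quotient against $m$. The covariance matrix of the better EMP is never computed.

## 6. Why Does Only the SNR Matter?

We now prove the main result, using only (1)–(3).

**Theorem 6.1.** *Consider a network (1) under (a)–(c) for which $P$ exists, for instance any tree with a valid EMP. Let $(i,j)$ be an edge with $i$ excited and $j$ measured. Suppose that either*

1. *$i$ is a source, $i$ is the only in-neighbor of $j$, and $j$ is not excited; or*
2. *$j$ is a sink, $j$ is the only out-neighbor of $i$, and $i$ is not measured.*

*Then, whatever the values of the modules,*

$$
\operatorname{cov}(\hat a_{ji})=\frac{\lambda_j}{N\sigma_i}.
$$

*Proof.* Write $a=a_{ji}$. In case 1, replace each parameter $a_{kj}$ by $b_k=a\,a_{kj}$. In case 2, replace each parameter $a_{ik}$ by $b_k=a\,a_{ik}$. This change is nonsingular because $a\ne0$, and by (3) it preserves $\operatorname{cov}(\hat a)$.

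In case 1,

$$
w_j(t)=a\,r_i(t-1),
$$

and node $j$ enters the equation of each out-neighbor $k$ through $a_{kj}w_j(t-1)=b_k\,r_i(t-2)$. So no signal other than $w_j$ depends on $a$.

In case 2, inserting the equation of the unmeasured node $i$ into that of $j$ gives

$$
w_j(t)=a\,r_i(t-1)+\sum_k b_k\,w_k(t-2)+\sum_{k\ne i}a_{jk}\,w_k(t-1)+r_j(t),
$$

where both sums involve only nodes outside $\{i,j\}$. No edge leaves $\{i,j\}$, so the signals outside this set depend on neither $a$ nor $r_i$.

In both cases, then, $a$ occurs in the measured signals only through the term $a\,r_i(t-1)$ of $w_j$, and the rest of $w_j$ does not involve $r_i$. By (2) and the independence of the inputs, the row of the new information matrix that belongs to $a$ is

$$
\frac N{\lambda_j}\,\mathbb E\big[r_i(t-1)\,\nabla w_j(t)^T\big]=\Big(\frac{N\sigma_i}{\lambda_j},\,0,\dots,0\Big),
$$

with $a$ listed first. The first diagonal entry of the inverse is therefore $\lambda_j/(N\sigma_i)$. ∎

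This contains both parts of Theorem 7.1 of MB, for every minimal EMP of every tree. Indeed, in such an EMP all sources are excited, all sinks are measured, and no node is both excited and measured. The further hypotheses of MB are not needed: the source $i$ may have other out-neighbors in case 1, and the sink $j$ may have other in-neighbors in case 2. The rest of the network may also contain cycles.

The conditions "$j$ is not excited" and "$i$ is not measured" are implicit in MB, whose subject is minimal EMPs, and they cannot be dropped. Take the branch $1\to2\to3$ with $\mathcal B=\{1,2\}$, $\mathcal C=\{2,3\}$ and unit variances. Then (4) gives

$$
M=N\begin{bmatrix}1+a_{32}^2&a_{21}a_{32}\\ a_{21}a_{32}&1+a_{21}^2\end{bmatrix},
\qquad
\operatorname{cov}(\hat a_{21})=\frac{1+a_{21}^2}{N(1+a_{21}^2+a_{32}^2)}.
$$

This variance depends on $a_{32}$. By symmetry, $\operatorname{cov}(\hat a_{32})$ depends on $a_{21}$.

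Finally, we relate the two proofs. In case 1, the derivative of $\theta$ with respect to $a$ at fixed $b_k$ has the entry $1$ at $a$, the entries $-a_{kj}/a$ at the $a_{kj}$, and zeros elsewhere. This is the first row of the matrix $\rho$ that MB use to form $\rho M\rho^T$, so the underlying cancellation is theirs. Checking it at the level of $M$ requires the decomposition into partial information matrices and the formula for their entries. When the substitution is made in (1), the terms that would have to cancel never arise. The proof then needs neither of those ingredients, nor a particular EMP, nor a duality principle.

## 7. Conclusions

For networks of scalar gains with unit delay under assumptions (a)–(c), the SNR theorem of MB follows from taking products of adjacent modules as parameters. The argument covers all minimal EMPs of a tree. It is local, so it also applies to other topologies whenever the information matrix is nonsingular. For fully symmetric crosses and inverted crosses with $m\ge2$, the same products show that the better minimal EMP is the one that recovers fewer modules as quotients.
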